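\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\regret}{\mathcal{R}_{\Phi}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pf}[1]{\hyperref[#1]{[Proof]}}

\title{Multi-Agent Imitation Learning from Agents That Learn:\\ Small Regret Without Coverage or Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mediator cloned from demonstrations can match an expert's value and still be exploitable, because the demonstrations do not show how the expert answers deviations. The known remedies for general Markov games assume that the data cover those deviations or that the expert can be queried. We show that neither is needed when the agents in the demonstrations are themselves learning. Suppose that each of $m$ agents, while the others obey, runs an unknown algorithm whose expected average regret over $T$ episodes is at most $\eta$ against every mediator in a class $\Sigma$. Then ordinary behavior cloning on $O(mT\log|\Sigma|)$ anonymous episodes has regret gap $O(\eta+H/\sqrt{T})$, where $H$ is the horizon. The imitator needs no rewards, dynamics or interaction, and the concentrability coefficient of the data may be infinite. Both the sample size and the term $\eta$ are optimal up to constants. In tabular games the guarantee has no dependence on the size of the joint action space. We also prove a converse: near-optimal behavior makes cloning safe essentially only if a no-regret algorithm could have produced it. Finally, we treat agents that all learn at once, both in a steady state and along a single run.
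\end{abstract}

\section{Introduction}

A \textit{mediator} coordinates self-interested agents by privately recommending an action to each of them. \citet{tang} asked how to learn a mediator $\sigma$ from demonstrations of an expert $\sigma_E$ when the agents' rewards are unknown. They argued that the right objective for this multi-agent imitation learning (MAIL) problem is the \textbf{\textit{regret gap}} $\regret(\sigma)-\regret(\sigma_E)$, where $\regret$ is the most that any agent can gain by disobeying. They then showed that a policy can reproduce the demonstrations exactly and have a regret gap of order $H$. Their algorithms therefore require either demonstrations that visit every state or an expert that answers queries. Later work sharpened this into a dichotomy, in which offline methods pay for a concentrability coefficient that can be infinite and interaction removes it \citep{freihautA,freihautB,viano}. In many applications, however, there is only a log, and nobody designed it to cover anything. We ask:
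\begin{center}
\textbf{\textit{When does the log of an expert's deployment suffice to minimize the regret gap?}}
\end{center}
Take the motivating example of \citep{tang}, in which a routing application is trained on the records of its previous version. The answer depends on who was driving.

\noindent\textbf{Case 1: Obedient Agents.} If the recorded drivers always followed their recommendations, the log says nothing about what happens after a wrong turn, and the known lower bounds apply. This case treats the drivers asymmetrically. They search for shortcuts under the new application, but never did so under the old one.

\noindent\textbf{Case 2: Learning Agents.} If the recorded drivers had to find out for themselves whether obeying pays, their attempts are in the log. It is not obvious that this helps. They explore only for their own benefit, may ignore most of the road network, and stop once they are satisfied. They also never meet the clone, so they cannot point out its mistakes.

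We show that Case 2 is nevertheless easy. Write $J_i(\sigma,\nu)$ for the value of agent $i$ under a possibly random deviation $\nu$, and $B_i(\sigma)=\max_\nu J_i(\sigma,\nu)$. The part of the regret gap that obedient demonstrations cannot control is
\[
B_i(\sigma)-B_i(\sigma_E)=\underbrace{B_i(\sigma)-J_i(\sigma,\nu)}_{\text{I: suboptimality of }\nu}
+\underbrace{J_i(\sigma,\nu)-J_i(\sigma_E,\nu)}_{\text{II: cloning error under }\nu}
+\underbrace{J_i(\sigma_E,\nu)-B_i(\sigma_E)}_{\text{III: at most }0}.
\]
It is thus enough for the clone to be accurate under \textit{one} of its own near-best responses. Learning agents guarantee that such a response exists. If the clone fits the log well, an agent cannot reliably tell it from the expert within one lifetime. Against the clone, that agent would then often play deviations under which the clone is accurate. Since the agent has low regret against the clone too, those deviations are near-best responses to it. We develop this observation into four results.

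\textbf{1. We show that fitting the log of learning agents controls the regret gap.} Every policy in the class with cloning error below a threshold of order $1/T$ has a small regret gap (Theorem~\ref{thm:main}). The agents' algorithms are arbitrary, and no coverage or recoverability assumption is made.

\textbf{2. We prove a converse.} If near-optimal behavior makes cloning safe, then a no-regret algorithm reproduces that behavior almost exactly (Theorem~\ref{thm:converse}).

\textbf{3. We determine the sample complexity.} The number of episodes needed is the agents' learning time multiplied by $\log|\Sigma|$. Behavior cloning attains it and no method does better (Theorems~\ref{thm:finite} and~\ref{thm:lower}). In tabular games, cloning succeeds with a sample far too small to estimate the expert's joint action distribution (Theorem~\ref{thm:tabular}).

\textbf{4. We extend the guarantee to agents that learn simultaneously.} Cloning a steady state of learning populations gives an approximate equilibrium (Theorem~\ref{thm:steady}). A single run also suffices if the agents' regret bounds fail with probability well below $1/|\Sigma|$, and this threshold is tight (Theorem~\ref{thm:single}).

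\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
& Assumption & Upper Bound & Lower Bound\\\hline
BC \citep{freihautA,freihautB} & Concentrability & $\tilde O(\mathcal C_{\max}^2H^4S_0A/\varepsilon^2)$ & $\Omega(\mathcal C_{\max}/\varepsilon^2)$\\\hline
MAIL-WARM \citep{freihautB} & Queryable expert & $\tilde O(H^7S_0^3A^3/\varepsilon^2)$ & $\Omega(1/\varepsilon^2)$\\\hline
BC, finite class & Learning agents & $O(mT\log|\Sigma|)$, Thm.~\ref{thm:finite} & $\Omega(mT\log|\Sigma|)$, Thm.~\ref{thm:lower}\\\hline
BC, tabular & Learning agents & $\tilde O(mTSA)$, Thm.~\ref{thm:tabular} & $\Omega(mTS)$, Thm.~\ref{thm:lower}\\\hline
\end{tabular}
\caption{Expert data needed by behavior cloning (BC) and by an interactive method. The first two rows are for Nash gap $\varepsilon$ in two-player zero-sum games. The last two are for regret gap $O(\eta+H/\sqrt T)$, with the data split evenly between the agents and obedient play. There are $S$ states, at most $S_0$ per time step, and at most $A$ actions per agent.}
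\end{table}

\section{Related Work}

\noindent\textbf{Single-Agent Imitation Learning.} \citet{fbm} analyze log-loss behavior cloning through the Hellinger distance between episode distributions, and we measure error in the same way. \citet{rajaraman} show that the tabular value gap need not depend on the number of actions. Neither work concerns deviations.

\noindent\textbf{Multi-Agent Imitation Learning.} The regret gap is due to \citet{waugh} for normal-form games and was developed for Markov games in \citep{tang}. \citet{freihautA,freihautB} give offline upper and lower bounds in terms of a coefficient $\mathcal C_{\max}$, which measures how well the data cover the best responses to all policies. They also give interactive algorithms that avoid it. \citet{viano} extend both sides to linear games. The algorithms of \citep{freihautB,viano} are the closest to our setting, since they also clone data gathered by reinforcement learning. There the imitator controls the players and runs a particular algorithm on artificial exploration rewards in order to obtain coverage. Here the imitator controls nothing, and coverage need not result. \citet{bergerault} obtain offline guarantees by restricting the game, for example to dominant-strategy equilibria. We place no restriction on the game. Our results do not contradict the lower bounds in these papers, whose demonstrations are not required to come from learning agents.

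\noindent\textbf{Learning from Learners.} Several papers infer the rewards or beliefs of a demonstrator that is still learning, under assumptions on its algorithm \citep{jacq,guo,petriconi}. We infer neither, and assume only a regret bound. Our population model is that of \citet{fl}, who show that experimentation by patient, long-lived Bayesian agents drives steady states to Nash equilibria. We ask what an outside observer can recover from finitely many plays.

\noindent\textbf{Change of Measure.} That a low-regret algorithm must gather evidence against better alternatives is the basis of the lower bounds of \citet{lr}, \citet{gl} and \citet{dec}. We use this principle to prove an upper bound for a third party. A related one-sided effect was noted by \citet{kb}: under certainty-equivalent control, the limiting maximum likelihood model does not overstate the optimal value. In that setting the data come from optimizing against the fitted model, which our agents never see.

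\section{Preliminaries}

All sets of states and actions are finite, and logarithms are natural. The squared Hellinger distance is $D(p,q)=1-\sum_x\sqrt{p(x)q(x)}\in[0,1]$. It satisfies $D\le\TV\le\sqrt{2D}$ and $2D\le\KL$. Hence
\begin{equation}\label{eq:value}
|\bE_pR-\bE_qR|\le 3H\sqrt{D(p,q)}\qquad\text{whenever } |R|\le H.
\end{equation}

\noindent\textbf{Markov Games.} We use the model of \citep{tang}. There are $m$ agents with joint action space $\cA=\cA_1\times\dots\times\cA_m$, a state space $\cS$, an initial distribution, transitions $\cT$, rewards $r_i:\cS\times\cA\to[-1,1]$ and a horizon $H$. The state includes the time step. We write $S=|\cS|$ and $A=\max_i|\cA_i|$.

\noindent\textbf{Mediators and Regret.} A mediator $\sigma:\cS\to\Delta(\cA)$ draws a joint recommendation $a$ and tells agent $i$ only $a_i$. The agent plays $b_i=\phi_i(s,a_i)$. Its \textit{deviation} $\phi_i$ belongs to a class $\Phi_i$ of maps $\cS\times\cA_i\to\cA_i$ that contains the identity $\id$. An \textit{episode} $\xi=(s_h,a_h,b_h)_{h\le H}$ lists states, recommendations and actions, but no rewards.

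For a profile $\phi=(\phi_1,\dots,\phi_m)$, let $P_{\sigma,\phi}$ be the law of an episode and $J_i(\sigma,\phi)$ the expected total reward of agent $i$. Agents omitted from this notation obey. A distribution in place of a deviation is sampled once, at the start of the episode. The regret of a mediator is
\[
\regret(\sigma)=\max_{i\in[m]}\big(B_i(\sigma)-J_i(\sigma)\big),\qquad B_i(\sigma)=\max_{\phi_i\in\Phi_i}J_i(\sigma,\phi_i).
\]
A mediator with zero regret induces a correlated equilibrium.

\noindent\textbf{Behavior Cloning.} Let $p_\sigma(\xi)=\prod_h\sigma(a_h|s_h)$. Given episodes $\xi^1,\dots,\xi^n$ and a class $\Sigma$, BC returns $\hat\sigma\in\arg\max_{\sigma\in\Sigma}\prod_kp_\sigma(\xi^k)$, with ties broken by any fixed rule. For a distribution $\mu$ over profiles we have $P_{\sigma,\mu}(\xi)=c_\mu(\xi)p_\sigma(\xi)$, where $c_\mu$ is linear in $\mu$ and does not depend on $\sigma$. Therefore
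\begin{equation}\label{eq:linear}
D(P_{\sigma,\mu},P_{\sigma',\mu})=\tfrac12\sum_\xi c_\mu(\xi)\Big(\sqrt{p_\sigma(\xi)}-\sqrt{p_{\sigma'}(\xi)}\Big)^2=\bE_{\phi\sim\mu}D(P_{\sigma,\phi},P_{\sigma',\phi}).
\end{equation}

\noindent\textbf{Learning Agents.} An \textit{algorithm} for agent $i$ draws a deviation $\phi_i^t\in\Phi_i$ before each episode $t=1,\dots,T$, from a distribution that depends on its earlier deviations and episodes. It may be tailored to the game, including the rewards and dynamics. It learns which mediator it is facing only through those episodes. Algorithms that see less, such as only their own recommendations and noisy rewards, are special cases.

\begin{definition}[No-Regret Agent]\label{def:agent}
An algorithm is $(T,\eta)$-no-regret on $\Sigma$ if, for every $\sigma\in\Sigma$, running it against $\sigma$ with the other agents obeying gives
\[
\bE\Big[\frac1T\sum_{t=1}^T\big(B_i(\sigma)-J_i(\sigma,\phi_i^t)\big)\Big]\le\eta .
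\]
Its lifetime behavior $\mu_i\in\Delta(\Phi_i)$ is the law of $\phi_i^t$, for uniform $t\in[T]$, when it is run against $\sigma_E$.
\end{definition}
For example, EXP3 with $K$ arms has expected total regret at most $\sqrt{2TK\log K}$ times the range of the rewards \citep[Chapter 11]{ls}. Running it on $\Phi_i$ gives $\eta=O(H\sqrt{|\Phi_i|\log|\Phi_i|/T})$ in any game. A random choice among $(T,\eta)$-no-regret algorithms is again one, so the population may be heterogeneous.

\section{On the Relationship between Learning and the Regret Gap}\label{sec:relation}

We assume that some of the logged episodes have everyone obeying, and that some have a newcomer in seat $i$ who is learning among obedient incumbents. The other episodes may involve any deviations. Section~\ref{sec:simul} lets all agents learn at once.

\begin{assumption}[Learning Agents]\label{as:learn}
The demonstrations are $n$ independent episodes from $P_{\sigma_E,\mu}$. For some $\alpha>0$, the distribution $\mu$ gives mass at least $\alpha$ to the obedient profile, and $\mu(\phi_i,\id_{-i})\ge\alpha\mu_i(\phi_i)$ for all $i$ and $\phi_i$. Here $\mu_i$ is the lifetime behavior of some algorithm that is $(T,\eta)$-no-regret on $\Sigma$.
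\end{assumption}
An even split gives $\alpha=1/(m+1)$, whatever the game. The imitator is not told who was learning in an episode, how experienced they were, or which algorithm they used. It does not need $T$, $\eta$ or $\alpha$.

\subsection{Learning Agents $+$ Small Cloning Error $\implies$ Small Regret Gap}

Define the \textit{cloning error} of $\sigma$ as $\epsilon(\sigma)=D(P_{\sigma_E,\mu},P_{\sigma,\mu})$. It is at most the expectation of $\sum_h\TV(\sigma_E(s_h),\sigma(s_h))$ over a demonstration, so the usual BC loss controls it.

\begin{theorem}[Cloning Error Controls the Regret Gap]\label{thm:main}
Under Assumption~\ref{as:learn}, let $\sigma\in\Sigma$ satisfy $\epsilon(\sigma)\le\epsilon\le\alpha/(256T)$. Then for every agent $i$,
\begin{equation}\label{eq:main}
B_i(\sigma)-B_i(\sigma_E)\le2\eta+6H\sqrt{\epsilon/\alpha},\qquad |J_i(\sigma)-J_i(\sigma_E)|\le3H\sqrt{\epsilon/\alpha}.
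\end{equation}
Consequently,
\[
\regret(\sigma)-\regret(\sigma_E)\le2\eta+9H\sqrt{\epsilon/\alpha}.
\]
If $\epsilon(\sigma)=0$, the regret gap is at most $\eta$. \pf{pf:main}
\end{theorem}
The expert need not be an equilibrium, and need not belong to $\Sigma$. With obedient demonstrations, by contrast, zero cloning error permits a regret gap of $\Omega(H)$ \citep[Theorem 4.3]{tang}.

\subsection{Learning Agents $\not\Rightarrow$ Coverage}

Theorem~\ref{thm:main} does not follow from the coverage-based guarantees, as the following zero-sum game with $H=3$ shows. Agent 1 may walk along a path $s_0\to s_1\to s_2$ and may stop at any point. At $s_1$, agent 2 either charges agent 1 a toll of $1$ or waives it. At $s_2$, agent 2 either pays a prize of $1$ or withholds it. The expert recommends stopping, charging and withholding.

Agent 2 always charges and withholds, which has zero regret. Agent 1 walks to $s_1$ and stops there in each of its first $k=\lceil\sqrt T\rceil$ episodes. If it is charged every time, it stops at $s_0$ from then on. Otherwise it runs EXP3. Against a mediator that waives the toll with probability $q$, the best value of agent 1 is at most $q$. Giving up therefore costs at most $q(1-q)^k\le1/k$ per episode in expectation, and $\eta=O(1/\sqrt T)$ against every mediator.

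State $s_2$ never appears in the log. Walking there is the best response to waiving and paying, so $\mathcal C_{\max}=\infty$. Now consider the clone that agrees with the expert except that it pays the prize. Under the deviation that walks to $s_2$, its value differs from the expert's by $1$, and its \texttt{BLADES} loss \citep{tang} is a positive constant. Its regret gap is nevertheless zero. A clone can be badly wrong under some deviations and still be unexploitable.

\subsection{Safe Cloning $\implies$ Learning Agents}

We next show that no other kind of near-optimal behavior makes cloning safe. Fix an agent $i$ and a finite class $\Sigma$ containing $\sigma_E$.

\begin{definition}[Safe and Learned Behavior]
A behavior $\nu\in\Delta(\Phi_i)$ is $(\kappa,\eta)$-safe if $B_i(\sigma)-J_i(\sigma,\nu)\le\eta$ for every $\sigma\in\Sigma$ with $D(P_{\sigma_E,\nu},P_{\sigma,\nu})\le\kappa$. It is $(T,\eta)$-learned if it is within total variation $1/(512T)$ of the lifetime behavior of an algorithm that is $(T,\eta)$-no-regret on $\Sigma$.
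\end{definition}
By \eqref{eq:value}, and up to errors $O(\eta+H\sqrt\kappa)$, safety says that $\nu$ is a best response to the expert and that no accurate clone raises $B_i$. The tolerance in the second definition amounts to less than one episode per lifetime, so it leaves no room to add an exploration phase to $\nu$.

\begin{theorem}[Safe Behavior Is Learned Behavior]\label{thm:converse}
\textup{(a)} If $\nu$ is $(T,\eta)$-learned, then it is $\big(\frac1{512T},\,3\eta+\frac H{\sqrt T}\big)$-safe.

\textup{(b)} Suppose that some algorithm is $(T_0,\eta)$-no-regret on $\Sigma$. If $\nu$ is $(\kappa,\eta)$-safe, then for every $T$ it is $(T,\eta')$-learned, where
\[
\eta'=\eta+\frac{2H(k+T_0+1)}T,\qquad k=\Big\lceil\frac{\log(512T|\Sigma|)}\kappa\Big\rceil .
\]
\pf{pf:converse}
\end{theorem}
Thus, whenever best responses can be learned in polynomially many episodes, a behavior is safe at inverse-polynomial accuracy if and only if it is learned with a polynomial lifetime. The polynomials here are in $H$, $1/\eta$ and $\log|\Sigma|$, and $\eta$ may change by a constant factor.

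\section{The Sample Complexity of Minimizing the Regret Gap}\label{sec:sample}

\subsection{General Policy Classes}

\begin{theorem}[BC Regret Gap Upper Bound]\label{thm:finite}
Let $\Sigma$ be finite with $\sigma_E\in\Sigma$, and let $\Lambda=\log(|\Sigma|/\delta)$. Under Assumption~\ref{as:learn}, if $n\ge256T\Lambda/\alpha$, then with probability at least $1-\delta$ BC returns $\hat\sigma$ with
\begin{equation}\label{eq:rate}
\regret(\hat\sigma)-\regret(\sigma_E)\le2\eta+9H\sqrt{\frac\Lambda{\alpha n}},\qquad
\max_i\big(J_i(\sigma_E)-J_i(\hat\sigma)\big)\le3H\sqrt{\frac\Lambda{\alpha n}} .
\end{equation}
\pf{pf:finite}
\end{theorem}
Once $n$ passes the threshold, the bound on the regret gap exceeds $2\eta$ by only three times the bound on the value gap. The numbers of states, actions and deviations enter only through the agents' learning time and the class $\Sigma$. The only computation is one supervised fit.

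\subsection{Tabular Games with Many Agents}

Now let $\Sigma$ contain all Markov mediators. BC then returns the empirical distribution of recommendations at each visited state, and a fixed default elsewhere. This class has $S(|\cA|-1)$ parameters, which is exponential in $m$. With polynomially many episodes the cloning error can be close to $1$, so Theorem~\ref{thm:main} does not apply to $\hat\sigma$. Its conclusion about the regret gap still holds.

\begin{theorem}[Tabular BC Regret Gap Upper Bound]\label{thm:tabular}
Let $\Sigma$ be the class of all Markov mediators, and let
\[
\Lambda=16\Big(S\log\frac{4S(n+1)}\delta+\log\frac{4\sum_i|\Phi_i|}\delta\Big).
\]
Under Assumption~\ref{as:learn}, if $n\ge256T\Lambda/\alpha$, then \eqref{eq:rate} holds with probability at least $1-\delta$. \pf{pf:tabular}
\end{theorem}
The proof applies the agents' guarantee to a third mediator, which is never computed. At each state we move the expert's distribution just far enough to give a deviator the value that it gets from the clone. This is one linear constraint per state. The resulting mediator is therefore close to the expert, while its best response is worth at least as much as the clone's.

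We always have $\log|\Phi_i|\le SA\log A$, so $\Lambda=\tilde O(SA)$. If all deviations other than $\id$ ignore the recommendation, as for coarse correlated equilibria, then $\Lambda=\tilde O(S)$.

For a concrete rate, take complete deviation classes and at most $S_0$ states per time step. Agent $i$ faces an MDP with state $(s,a_i)$. If the agents learn at the minimax rate for MDPs of this size, which is $\eta=\tilde O(\sqrt{H^3S_0A^2/T})$ \citep{zhang}, and $T$ is the time at which this reaches $\varepsilon$, then an even split of
\[
n=\tilde O\big(mH^4S_0^2A^3/\varepsilon^2\big)
\]
episodes gives regret gap $O(\varepsilon)$. The access models differ, but this passive sample is smaller than the $\tilde O(H^6S_0^3A^3/\varepsilon^2)$ episodes that MAIL-WARM collects interactively in two-player zero-sum games \citep{freihautB}.

\subsection{A Matching Lower Bound}

The next result applies to every imitator. It may know the dynamics and the family of instances, observe the realized rewards, and output a history-dependent mediator.

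\begin{theorem}[Regret Gap Lower Bound]\label{thm:lower}
Let $L\ge1$ be an integer, $\lambda\ge1$, $0<\eta\le1/\lambda$, $T\ge64\lambda^2$ and $0<\alpha\le1/3$. For each statement below there is a family of $2^L$ two-agent zero-sum instances with $H=2$, $L+2$ states and binary actions, for which the statement holds. In every instance the expert has zero regret, and Assumption~\ref{as:learn} holds with agents that are $(T,\eta)$-no-regret on all Markov mediators.
\begin{enumerate}
\item[\textup{(a)}] If $n\le\dfrac{TL}{4\alpha\lceil4\log(2\lambda)\rceil}$, every imitator has, on some instance, regret gap at least $\lambda\eta/32$ with probability at least $1/32$.
\item[\textup{(b)}] For every $n$, every imitator has, on some instance, expected regret gap at least $\eta/8$.
\end{enumerate}
\pf{pf:lower}
\end{theorem}
Take $\Sigma$ to be the $2^L$ experts and $1/\sqrt T\le\eta\le1/256$. Theorem~\ref{thm:finite} gives regret gap at most $4\eta$ from $O(T\log|\Sigma|/\alpha)$ episodes, at any fixed confidence. Part (a) with $\lambda=256$ shows that this many are necessary, and part (b) shows that no amount of data removes the term of order $\eta$. Adding dummy agents and setting $\alpha=1/(m+1)$ gives the lower bounds in Table 1. Since $L=S-2$, Theorem~\ref{thm:tabular} is also tight up to logarithms for coarse deviations or bounded $A$.

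\section{Minimizing the Regret Gap When All Agents Learn}\label{sec:simul}

When everyone learns, a deviation may be deterred by the other agents' own responses as well as by the expert. Those responses are then part of the equilibrium that we want to preserve. We consider two models.

\subsection{Model 1: Populations in a Steady State}

Following \citep{fl}, each seat has a large population of agents who live for $T$ episodes and are matched at random. An agent in seat $i$ thus faces a mediator $\sigma$ and, in each episode, fresh opponents drawn from a product distribution $\nu_{-i}$. Definition~\ref{def:agent} extends to such an environment by using $J_i(\sigma,\cdot,\nu_{-i})$ in place of $J_i(\sigma,\cdot)$. A \textit{steady state} is a product $\mu=\mu_1\otimes\dots\otimes\mu_m$ in which each $\mu_i$ is the lifetime behavior against $(\sigma_E,\mu_{-i})$. Lifetime behavior is continuous in $\mu_{-i}$, so a steady state exists for any algorithms by Brouwer's theorem. The demonstrations are $n$ independent episodes from $P_{\sigma_E,\mu}$. Nobody is assumed to obey.

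For $\nu_j\in\Delta(\Phi_j)$, let $w_{\nu_j}(\xi)$ be the probability that $\phi_j\sim\nu_j$ satisfies $\phi_j(s_h,a_{h,j})=b_{h,j}$ for all $h$. The imitator fits $\hat\sigma$ by BC. It also clones each population, by choosing $\hat\nu_j$ in a finite class $\cM_j\subset\Delta(\Phi_j)$ to maximize $\prod_kw_{\nu_j}(\xi^k)$. Let $\hat\sigma^+$ be the mediator that privately draws $\psi_j\sim\hat\nu_j$, independently for each $j$, at the start of an episode. At state $s$ it draws $a\sim\hat\sigma(s)$ and recommends $\psi_j(s,a_j)$ to agent $j$.

\begin{theorem}[Steady-State Upper Bound]\label{thm:steady}
Let $\Sigma$ be finite with $\sigma_E\in\Sigma$, and let each $\cM_j$ contain some $\nu_j$ with $w_{\nu_j}\ge e^{-1/(mn)}w_{\mu_j}$ on the support of $P_{\sigma_E,\mu}$. Suppose that each agent $i$ is $(T,\eta)$-no-regret against all $(\sigma,\nu_{-i})$ with $\sigma\in\Sigma$ and $\nu_j\in\cM_j\cup\{\mu_j\}$. Let
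\[
\Lambda=1+\log\frac{(m+1)|\Sigma|\prod_j|\cM_j|}\delta,\qquad\gamma=3\eta+9H\sqrt{\Lambda/n}.
\]
If $n\ge256T\Lambda$, then with probability at least $1-\delta$, for all $i$,
\[
\max_{\phi_i\in\Phi_i}J_i(\hat\sigma,\phi_i,\hat\nu_{-i})-J_i(\hat\sigma,\hat\nu)\le\gamma,\qquad
|J_i(\hat\sigma,\hat\nu)-J_i(\sigma_E,\mu)|\le3H\sqrt{\Lambda/n}.
\]
If each $\Phi_i$ is closed under composition, then also $\regret(\hat\sigma^+)-\regret(\sigma_E)\le\regret(\hat\sigma^+)\le\gamma$. \pf{pf:steady}
\end{theorem}

Two special cases are useful. First, $\hat\sigma$ does not depend on the classes $\cM_j$, so we may take $\cM_j=\{\mu_j\}$ in the analysis. Without any model of the agents, their existing behavior remains a $\gamma$-equilibrium when the clone replaces the expert.

Second, suppose that there is no mediator, so that $\Sigma$ consists of one constant recommendation and deviations are arbitrary deterministic policies. Suppose also that the state records the history of play. By Kuhn's theorem \citep{kuhn}, $w_{\mu_j}(\xi)=\prod_h\pi_j(b_{h,j}|s_h)$ for a policy $\pi_j$, and fitting $\hat\nu_j$ is independent BC. Rounding probabilities up to multiples of $1/(mnHA)$ and renormalizing gives a valid class with $\log|\cM_j|=\tilde O(SA)$. Independent BC on $\tilde O(mTSA)$ plays therefore returns an $O(\eta+H/\sqrt T)$-Nash equilibrium. In such games, the offline problem of \citep{freihautA,freihautB} needs no concentrability when the demonstrated equilibrium is a steady state of no-regret learning.

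\subsection{Model 2: A Single Run}

Finally, let one group of agents play $n$ consecutive episodes. Their algorithms may be correlated, and they choose each profile $\phi^t$ from the past. The log is now neither independent nor stationary. Define the regret of the run under a mediator $\sigma$ as
\[
\regret(\sigma;\phi^{1:n})=\max_i\max_{\phi_i\in\Phi_i}\frac1n\sum_{t=1}^n\big(J_i(\sigma,\phi_i,\phi^t_{-i})-J_i(\sigma,\phi^t)\big).
\]
Call the group \textit{$(\eta,p)$-reliable} if, for each $\sigma\in\Sigma$, a run against $\sigma$ has $\regret(\sigma;\phi^{1:n})\le\eta$ with probability at least $1-p$. Let $\zeta$ be the fraction of episodes in which $\phi^t$ is not the obedient profile.

\begin{theorem}[Single-Run Threshold]\label{thm:single}
\textup{(a)} Let $\Sigma$ be finite, and let an $(\eta,p)$-reliable group play against $\sigma_E\in\Sigma$. With probability at least $1-p|\Sigma|$, BC on this run satisfies $\regret(\hat\sigma;\phi^{1:n})\le\eta$, and hence $\regret(\hat\sigma)\le\eta+4H\zeta$.

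\textup{(b)} For all $N\ge3$ and $n\ge1$ there is a family of instances with $H=2$, $|\Sigma|=N$, $\eta=\zeta=1/n$ and $p=1/(N-1)$ such that every imitator has, on some instance, regret gap at least $1/8$ with probability at least $1/2$. \pf{pf:single}
\end{theorem}
In part (a) the clone inherits the agents' regret bound with no loss in $\eta$. If that bound has the usual form $\sqrt{K\log(1/p)/n}$, then at confidence $1-\delta$ the bound for the clone is $\sqrt{K\log(|\Sigma|/\delta)/n}$.

\section{Conclusion}

The regret gap is hard to minimize when agents obey in the demonstrations and are strategic afterward. If they are learning in the demonstrations, their search for profitable deviations supplies the counterfactuals that matter. Behavior cloning is then minimax optimal, and its sample complexity scales with the time that the agents need to learn.

The assumption is about how the agents would have fared against other mediators, so it cannot be checked from the log alone. By Theorem~\ref{thm:converse}, however, any near-optimal behavior that makes cloning safe is consistent with it. We leave open whether the factor $A$ in Theorem~\ref{thm:tabular} is necessary for complete deviation classes.

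\begin{thebibliography}{99}\small
\bibitem[Bergerault et al.(2026)]{bergerault} A.~Bergerault, V.~Cevher, and N.~Mehr. Matching multiple experts: On the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.
\bibitem[Csisz\'ar(1984)]{csiszar} I.~Csisz\'ar. Sanov property, generalized I-projection and a conditional limit theorem. \textit{Annals of Probability}, 1984.
\bibitem[Foster et al.(2021)]{dec} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et al.(2024a)]{fbm} D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \textit{NeurIPS}, 2024.
\bibitem[Foster et al.(2024b)]{fhqr} D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. \textit{NeurIPS}, 2024.
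\bibitem[Freihaut et al.(2025a)]{freihautA} T.~Freihaut, L.~Viano, V.~Cevher, M.~Geist, and G.~Ramponi. Learning equilibria from data: Provably efficient multi-agent imitation learning. arXiv:2505.17610, 2025.
\bibitem[Freihaut et al.(2025b)]{freihautB} T.~Freihaut, L.~Viano, E.~Nevali, V.~Cevher, M.~Geist, and G.~Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025.
\bibitem[Fudenberg and Levine(1993)]{fl} D.~Fudenberg and D.~K. Levine. Steady state learning and Nash equilibrium. \textit{Econometrica}, 61(3):547--573, 1993.
\bibitem[Graves and Lai(1997)]{gl} T.~L. Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \textit{SIAM Journal on Control and Optimization}, 1997.
\bibitem[Guo et al.(2022)]{guo} W.~Guo, K.~K. Agrawal, A.~Grover, V.~Muthukumar, and A.~Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. \textit{AISTATS}, 2022.
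\bibitem[Jacq et al.(2019)]{jacq} A.~Jacq, M.~Geist, A.~Paiva, and O.~Pietquin. Learning from a learner. \textit{ICML}, 2019.
\bibitem[Jayram(2009)]{jayram} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \textit{APPROX-RANDOM}, 2009.
\bibitem[Kuhn(1953)]{kuhn} H.~W. Kuhn. Extensive games and the problem of information. \textit{Contributions to the Theory of Games II}, 1953.
\bibitem[Kumar and Becker(1982)]{kb} P.~R. Kumar and A.~Becker. A new family of optimal adaptive controllers for Markov chains. \textit{IEEE Transactions on Automatic Control}, 1982.
\bibitem[Lai and Robbins(1985)]{lr} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \textit{Advances in Applied Mathematics}, 1985.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} T.~Lattimore and C.~Szepesv\'ari. \textit{Bandit Algorithms}. Cambridge University Press, 2020.
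\bibitem[Petriconi et al.(2026)]{petriconi} M.~Petriconi, N.~Menet, and C.~Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.
\bibitem[Rajaraman et al.(2020)]{rajaraman} N.~Rajaraman, L.~F. Yang, J.~Jiao, and K.~Ramchandran. Toward the fundamental limits of imitation learning. \textit{NeurIPS}, 2020.
\bibitem[Tang et al.(2024)]{tang} J.~Tang, G.~Swamy, F.~Fang, and Z.~S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. arXiv:2406.04219, 2024.
\bibitem[Viano et al.(2026)]{viano} L.~Viano, T.~Freihaut, E.~Nevali, V.~Cevher, M.~Geist, and G.~Ramponi. Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810, 2026.
\bibitem[Waugh et al.(2013)]{waugh} K.~Waugh, B.~D. Ziebart, and J.~A. Bagnell. Computational rationalization: The inverse equilibrium problem. arXiv:1308.3506, 2013.
\bibitem[Zhang et al.(2024)]{zhang} Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online reinforcement learning. \textit{COLT}, 2024.
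\end{thebibliography}

\appendix

\section{Useful Lemmas}

The first two lemmas are known, and we include proofs for completeness. For the second, see \citep{jayram,fhqr}.

\begin{lemma}[Likelihood Comparison]\label{lem:mle}
If $\xi^1,\dots,\xi^n$ are independent draws from $P$, then for every distribution $Q$ and $c\ge0$,
\[
\Pr\Big[\prod_kQ(\xi^k)\ge e^{-c}\prod_kP(\xi^k)\Big]\le e^{c/2-nD(P,Q)}.
\]
\end{lemma}
\begin{proof}
Apply Markov's inequality to $\prod_k\sqrt{Q(\xi^k)/P(\xi^k)}$, whose mean is $(1-D(P,Q))^n$.
\end{proof}

\begin{lemma}[Hellinger Chain Rule]\label{lem:chain}
Let $P$ and $Q$ be the laws of a sequence $(X_1,\dots,X_N)$ generated by kernels $p_t(\cdot|X_{<t})$ and $q_t(\cdot|X_{<t})$, and let $D_t=D(p_t(\cdot|X_{<t}),q_t(\cdot|X_{<t}))$. Then $D(P,Q)\le8\,\bE_P\sum_tD_t$.
\end{lemma}
\begin{proof}
Work under $P$. Let $Y_0=1$ and $Y_t=\prod_{u\le t}\sqrt{q_u(X_u|X_{<u})/p_u(X_u|X_{<u})}$. Then
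\[
D(P,Q)=1-\bE Y_N,\qquad\bE[Y_t|X_{<t}]=(1-D_t)Y_{t-1},\qquad\bE[Y_t^2|X_{<t}]\le Y_{t-1}^2 .
\]
Let $\tau$ be the first $t$ with $Y_t>3$, or $N$ if there is none. Then
\[
z:=1-\bE Y_\tau=\bE\sum_{t\le\tau}Y_{t-1}D_t\le3\,\bE\sum_tD_t .
\]
Optional stopping gives $\bE Y_\tau^2\le1$, so $\bE(Y_\tau-1)^2\le2z$. Since $y\le\frac34(y-1)^2$ for $y\ge3$, we get $\bE[Y_\tau\mathbf 1(Y_\tau>3)]\le\frac32z$. If $Y_\tau\le3$ then $\tau=N$. Hence $\bE Y_N\ge\bE[Y_\tau\mathbf 1(Y_\tau\le3)]\ge1-\frac52z$, and $D(P,Q)\le\frac{15}2\bE\sum_tD_t$.
\end{proof}

The third lemma is the argument sketched in the introduction.

\begin{lemma}[Transfer of Best-Response Values]\label{lem:transfer}
Consider two environments in which a choice $\phi$ from a finite set produces an episode with law $P_\phi$ or $Q_\phi$. Let $J_P(\phi)$ and $J_Q(\phi)$ be the means of one function of the episode with values in $[-H,H]$, and let $B_P$ and $B_Q$ be their maxima over $\phi$. Suppose that a $T$-episode algorithm has expected average regret at most $\eta$ in environment $Q$, and that its lifetime behavior $\nu$ in environment $P$ satisfies
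\[
\bE_{\phi\sim\nu}D(P_\phi,Q_\phi)\le\epsilon\le\frac1{256T}.
\]
Then $B_Q\le B_P+2\eta+6H\sqrt\epsilon$. If $\epsilon=0$, then $B_Q\le B_P+\eta$.
\end{lemma}
\begin{proof}
Let $\mathbf P$ and $\mathbf Q$ be the laws of the transcript $(\phi^1,\xi^1,\dots,\phi^T,\xi^T)$ in the two environments. Define
\[
Z=\frac1T\sum_tD(P_{\phi^t},Q_{\phi^t}),\qquad G=\frac1T\sum_t\big(B_Q-J_Q(\phi^t)\big)\ge0 .
\]
By assumption $\bE_{\mathbf P}Z\le\epsilon$ and $\bE_{\mathbf Q}G\le\eta$. By \eqref{eq:value} and concavity of the square root, every transcript satisfies
\begin{equation}\label{eq:path}
B_Q=G+\frac1T\sum_tJ_Q(\phi^t)\le G+B_P+3H\sqrt Z .
\end{equation}
It remains to find one transcript on which both $G$ and $Z$ are small.

The kernels that generate $\phi^t$ are the same in both environments. Lemma~\ref{lem:chain} therefore gives $D(\mathbf P,\mathbf Q)\le8T\epsilon\le1/32$, and so $\TV(\mathbf P,\mathbf Q)\le1/4$. By Markov's inequality $\mathbf P(Z\le4\epsilon)\ge3/4$. Hence $\mathbf Q(Z\le4\epsilon)\ge1/2$. As $G\ge0$, it follows that $\bE_{\mathbf Q}[G\mid Z\le4\epsilon]\le2\eta$. Some transcript thus has $G\le2\eta$ and $Z\le4\epsilon$, and \eqref{eq:path} gives the first claim. If $\epsilon=0$, then $\mathbf P=\mathbf Q$ and $Z=0$ almost surely, and we take expectations in \eqref{eq:path}.
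\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
By \eqref{eq:linear} and Assumption~\ref{as:learn},
\[
\bE_{\phi_i\sim\mu_i}D(P_{\sigma_E,\phi_i},P_{\sigma,\phi_i})\le\epsilon/\alpha,\qquad D(P_{\sigma_E,\id},P_{\sigma,\id})\le\epsilon/\alpha .
\]
Since $\sigma\in\Sigma$, Lemma~\ref{lem:transfer} applies to agent $i$'s algorithm with $P_{\phi_i}=P_{\sigma_E,\phi_i}$ and $Q_{\phi_i}=P_{\sigma,\phi_i}$. This gives the first bound in \eqref{eq:main}, and \eqref{eq:value} gives the second. Adding them,
\[
B_i(\sigma)-J_i(\sigma)\le B_i(\sigma_E)-J_i(\sigma_E)+2\eta+9H\sqrt{\epsilon/\alpha}.
\]
Take the maximum over $i$. When $\epsilon(\sigma)=0$, use the last claim of Lemma~\ref{lem:transfer} instead.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{pf:converse}
\begin{proof}
Write $e(\sigma)=D(P_{\sigma_E,\nu},P_{\sigma,\nu})$.

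(a) Let $\mu_i$ be the lifetime behavior that is close to $\nu$, and let $e(\sigma)\le1/(512T)$. By \eqref{eq:linear} and $D\in[0,1]$, we have $D(P_{\sigma_E,\mu_i},P_{\sigma,\mu_i})\le1/(256T)$. We use in turn Lemma~\ref{lem:transfer}, the regret bound against $\sigma_E$, inequality \eqref{eq:value}, and the closeness of $\mu_i$ and $\nu$:
\begin{align*}
B_i(\sigma)&\le B_i(\sigma_E)+2\eta+\tfrac{6H}{16\sqrt T}\le J_i(\sigma_E,\mu_i)+3\eta+\tfrac{6H}{16\sqrt T}\\
&\le J_i(\sigma,\mu_i)+3\eta+\tfrac{9H}{16\sqrt T}\le J_i(\sigma,\nu)+3\eta+\tfrac{9H}{16\sqrt T}+\tfrac{H}{256T}.
\end{align*}
The last two terms sum to at most $H/\sqrt T$.

(b) If $k\ge T$, then $\eta'\ge2H$ and the algorithm that always draws from $\nu$ suffices. Otherwise, consider the following algorithm. It draws its first $k$ deviations independently from $\nu$. It then raises an alarm if some $\sigma\in\Sigma$ with $e(\sigma)>\kappa$ gives these $k$ episodes at least the likelihood that $\sigma_E$ gives them. Without an alarm, it continues to draw from $\nu$. After an alarm, it runs fresh copies of the $(T_0,\eta)$-no-regret algorithm in consecutive blocks.

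Against $\sigma_E$, Lemma~\ref{lem:mle} bounds the probability of an alarm by $|\Sigma|e^{-k\kappa}\le1/(512T)$. The lifetime behavior is thus within $1/(512T)$ of $\nu$.

Now run the algorithm against any $\sigma\in\Sigma$. The first $k$ episodes and a last incomplete block contribute at most $2H(k+T_0)$ to the total regret. Complete blocks contribute at most $\eta$ per episode in expectation. It remains to count the later episodes when there is no alarm. If $e(\sigma)\le\kappa$, each contributes at most $\eta$ in expectation, by safety. If $e(\sigma)>\kappa$, the absence of an alarm means that $\sigma_E$ had a larger likelihood than the true mediator $\sigma$. By Lemma~\ref{lem:mle} this has probability at most $e^{-k\kappa}\le1/T$, so these episodes contribute at most $2H$ in all. The expected total regret is at most $T\eta'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{pf:finite}
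\begin{proof}
The factor $c_\mu$ does not depend on $\sigma$, so BC maximizes $\prod_kP_{\sigma,\mu}(\xi^k)$ without knowing $\mu$. By Lemma~\ref{lem:mle} and a union bound, with probability at least $1-\delta$ every $\sigma\in\Sigma$ whose likelihood is at least that of $\sigma_E$ has $\epsilon(\sigma)\le\Lambda/n$. Apply Theorem~\ref{thm:main} to $\hat\sigma$ with $\epsilon=\Lambda/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tabular}}\label{pf:tabular}
\begin{proof}
\textbf{Step 1: One state.} Fix $p\in\Delta(\cA)$ and $f:\cA\to\mathbb R$. For $v\le\max f$, let
\[
I(v)=\min\{D(p,q):q\in\Delta(\cA),\ \bE_qf\ge v\}.
\]
Let $\bar f$ be the average of $f$ over $k\ge1$ independent draws from $p$. We claim that
\begin{equation}\label{eq:mgf}
\bE\,e^{kI(\bar f)}\le2 .
\end{equation}
We use the conditioning argument of \citep{csiszar}. Let $v$ be a value that $\bar f$ takes with positive probability, and let $W$ be the law of the sample given $\bar f\ge v$. By symmetry all coordinates of $W$ have the same marginal $q$, and $\bE_qf\ge v$. Relative entropy to a product measure is superadditive, so
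\[
-\log\Pr[\bar f\ge v]=\KL(W\|p^{\otimes k})\ge k\,\KL(q\|p)\ge2kI(v).
\]
Given $x\ge0$, apply this to the smallest such $v$ with $kI(v)>x$, if there is one. It gives $\Pr[kI(\bar f)>x]\le e^{-2x}$. Hence $\bE e^{kI(\bar f)}\le1+\int_0^\infty e^xe^{-2x}\,dx=2$.

\textbf{Step 2: The auxiliary mediator.} Generate the data as follows. For each state $s$, draw in advance a list of $n$ independent recommendations from $\sigma_E(s)$, independently across states. The $j$th visit to $s$ uses the $j$th entry. For a fixed vector $\mathbf k\in\{0,\dots,n\}^{\cS}$, let $\sigma^{\mathbf k}(s)$ be the empirical distribution of the first $k_s$ entries, or the default if $k_s=0$. Then $\hat\sigma=\sigma^{\mathbf N}$, where $N_s$ is the number of visits to $s$. We handle the dependence of $\mathbf N$ on the lists by a union bound over count vectors, a device also used in \citep{zhang}.

Fix $\mathbf k$, an agent $i$, a deviation $\phi_i\in\Phi_i$ and a reward $r\in\{r_i,-r_i\}$. Let $V$ be the value function of $(\sigma^{\mathbf k},\phi_i)$ for reward $r$, with $V=0$ after step $H$. Define
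\[
f_s(a)=r(s,b)+\sum_{s'}\cT(s'|s,b)V(s'),\qquad\text{where } b=(\phi_i(s,a_i),a_{-i}),
\]
so that $V(s)=\bE_{\sigma^{\mathbf k}(s)}f_s$. Let $\tilde\sigma(s)$ minimize $D(\sigma_E(s),q)$ subject to $\bE_qf_s\ge V(s)$, and let $I_s\in[0,1]$ be the minimum. The constraint is feasible because $\sigma^{\mathbf k}(s)$ satisfies it.

The value function $\tilde V$ of $(\tilde\sigma,\phi_i)$ for reward $r$ satisfies
\begin{equation}\label{eq:dominate}
\tilde V\ge V .
\end{equation}
Indeed, if this holds at the next time step, then $\tilde V(s)\ge\bE_{\tilde\sigma(s)}f_s\ge V(s)$, and we conclude by backward induction.

\textbf{Step 3: The auxiliary mediator has small cloning error.} For fixed $\mathbf k$, the function $f_s$ depends only on the lists at later time steps. Given those lists, the variables $I_s$ at one time step are independent, and each has $\bE e^{k_sI_s}\le2$. This is \eqref{eq:mgf} if $k_s\ge1$ and is trivial if $k_s=0$. Integrating out the lists at steps $1,2,\dots,H$ in that order gives $\bE\exp(\sum_sk_sI_s)\le2^S$.

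There are $2(n+1)^S\sum_i|\Phi_i|$ choices of $(\mathbf k,i,\phi_i,r)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all of them satisfy
\[
\sum_sk_sI_s\le S\log(2(n+1))+\log\frac{4\sum_i|\Phi_i|}\delta .
\]
Let $d(s)$ be the probability that a demonstration visits $s$. An episode visits a state at most once, so $N_s$ is binomial and $\bE e^{-N_s}\le e^{-nd(s)/2}$. With probability at least $1-\delta/2$ we thus have $nd(s)\le2N_s+2\log(2S/\delta)$ for all $s$.

Work on both events and take $\mathbf k=\mathbf N$. Apply Lemma~\ref{lem:chain} within an episode for each fixed profile, where only the recommendation kernels differ, and average using \eqref{eq:linear}. For every $(i,\phi_i,r)$, this gives
\[
\epsilon(\tilde\sigma)\le8\sum_sd(s)I_s\le\frac{16}n\Big(\sum_sN_sI_s+S\log\frac{2S}\delta\Big)\le\frac\Lambda n .
\]

\textbf{Step 4: Conclusion.} Each $\tilde\sigma$ is a Markov mediator, so Theorem~\ref{thm:main} applies to it with $\epsilon=\Lambda/n$. That theorem is deterministic, so it does not matter that $\tilde\sigma$ depends on the data. First let $r=r_i$ and let $\phi_i$ be a best response to $\hat\sigma$. By \eqref{eq:dominate} and \eqref{eq:main},
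\[
B_i(\hat\sigma)\le J_i(\tilde\sigma,\phi_i)\le B_i(\tilde\sigma)\le B_i(\sigma_E)+2\eta+6H\sqrt{\Lambda/(\alpha n)} .
\]
Next let $r=-r_i$ and $\phi_i=\id$, and call the auxiliary mediator $\tilde\sigma'$. The same two inequalities give
\[
J_i(\hat\sigma)\ge J_i(\tilde\sigma')\ge J_i(\sigma_E)-3H\sqrt{\Lambda/(\alpha n)} .
\]
This is the value bound in \eqref{eq:rate}. Subtracting and maximizing over $i$ gives the regret bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
\begin{proof}
\textbf{The games.} Instances are indexed by $\theta\in\{0,1\}^L$ and have a stake $\Delta\in(0,1]$. At the initial state agent 1 either \textit{stays}, which leads to a sink, or \textit{enters}, which leads to a uniformly random door $x_j$ with $j\in[L]$. At door $x_j$,
\[
r_1=-r_2=\Delta\big(\mathbf 1(b_2\ne\theta_j)-\tfrac14\big).
\]
All other rewards are zero. The deviation classes may be complete or coarse. The expert $\sigma_\theta$ tells agent 1 to stay and tells agent 2 to play $\theta_j$ at $x_j$. Its other recommendations are fixed and do not depend on $\theta$. It has zero regret.

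For any mediator $\sigma$, let $q$ be the probability that $b_2\ne\theta_j$ when agent 1 always enters and agent 2 obeys. Always entering gives agent 1 the value $\Delta(q-\frac14)$. Always playing $\theta_j$ gives agent 2 a value of at least $0$. Since $J_1(\sigma)+J_2(\sigma)=0$, the two agents' regrets sum to at least $\Delta(q-\frac14)$. Returns lie in an interval of length $\Delta$, so
\begin{equation}\label{eq:lb}
\tfrac\Delta2\big(q-\tfrac14\big)\le\regret(\sigma)\le\Delta .
\end{equation}
Agent 2's algorithm always plays $\theta_j$ at $x_j$ and otherwise obeys. It has zero regret against every mediator. The distribution $\mu$ puts weight $\alpha$ on each agent's lifetime behavior and $1-2\alpha\ge\alpha$ on obedience.

\textbf{Part (a).} Let $\Delta=\lambda\eta$ and $k=\lceil4\log(2\lambda)\rceil$, so that $k\le64\lambda\le T/\lambda$. Agent 1 enters in its first $k$ episodes. If it loses every time, it stays from then on. Otherwise it runs EXP3 on the two arms ``enter'' and ``stay''.

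Against a Markov mediator, the best value of agent 1 is $\max\{0,\Delta(q-\frac14)\}$, which one of these arms attains. Each of the first $k$ episodes costs at most $\Delta/4$. Staying forever costs something only if $q>1/4$, and it then happens with probability at most $(3/4)^k\le1/(2\lambda)$. EXP3 costs at most $2\Delta\sqrt T$ in total. The expected average regret is therefore at most
\[
\Delta\Big(\frac k{4T}+\frac1{2\lambda}+\frac2{\sqrt T}\Big)\le\frac\Delta\lambda=\eta .
\]
Against the expert, agent 1 enters exactly $k$ times. A demonstration thus visits a door with probability $\alpha k/T$, and the expected number of doors in the log is at most $n\alpha k/T\le L/4$.

Draw $\theta$ uniformly. Given the log, the bits at unseen doors are uniform, so any output errs at each of them with probability $1/2$. Hence $\bE q\ge3/8$, and \eqref{eq:lb} gives $\bE\regret(\hat\sigma)\ge\Delta/16$. Some $\theta$ attains this bound. For that $\theta$, the upper bound in \eqref{eq:lb} implies $\Pr[\regret(\hat\sigma)\ge\Delta/32]\ge1/32$.

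\textbf{Part (b).} Let $\Delta=\eta$ and let agent 1 always stay, which has regret at most $3\eta/4$. No door is ever seen. For uniform $\theta$ we get $\bE q=1/2$, and \eqref{eq:lb} gives $\bE\regret(\hat\sigma)\ge\eta/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:steady}}\label{pf:steady}
\begin{proof}
For a product distribution $\nu$ we have $P_{\sigma,\nu}(\xi)=c(\xi)p_\sigma(\xi)\prod_jw_{\nu_j}(\xi)$, where $c$ depends only on the dynamics. Consider all models $(\sigma,\nu)\in\Sigma\times\prod_j\cM_j$, together with those obtained by replacing one $\nu_i$ with $\mu_i$. There are at most $(m+1)|\Sigma|\prod_j|\cM_j|$ of them.

On the sample, the likelihood factor of $\hat\sigma$ is at least that of $\sigma_E$. The factor of each $\hat\nu_j$ is at least $e^{-1/m}$ times that of $\mu_j$. The fitted model $(\hat\sigma,\hat\nu)$ and each hybrid $(\hat\sigma,\mu_i,\hat\nu_{-i})$ therefore have at least $e^{-1}$ times the true likelihood. By Lemma~\ref{lem:mle} and a union bound, with probability at least $1-\delta$ each of their episode laws $Q$ has $D(P_{\sigma_E,\mu},Q)\le\Lambda/n$. The value bound now follows from \eqref{eq:value}.

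The $i$th hybrid shares the factor $w_{\mu_i}$ with the true model, and this factor is linear in $\mu_i$. As in \eqref{eq:linear}, we get
\[
\bE_{\phi_i\sim\mu_i}D\big(P_{\sigma_E,\phi_i,\mu_{-i}},P_{\hat\sigma,\phi_i,\hat\nu_{-i}}\big)\le\frac\Lambda n\le\frac1{256T}.
\]
In a steady state, $\mu_i$ is the lifetime behavior in the first of these two environments. We use Lemma~\ref{lem:transfer}, then the regret bound against $(\sigma_E,\mu_{-i})$, and then the value bound:
\begin{align*}
\max_{\phi_i}J_i(\hat\sigma,\phi_i,\hat\nu_{-i})&\le\max_{\phi_i}J_i(\sigma_E,\phi_i,\mu_{-i})+2\eta+6H\sqrt{\Lambda/n}\\
&\le J_i(\sigma_E,\mu)+3\eta+6H\sqrt{\Lambda/n}\;\le\;J_i(\hat\sigma,\hat\nu)+\gamma .
\end{align*}

Finally, obeying $\hat\sigma^+$ gives agent $i$ the value $J_i(\hat\sigma,\hat\nu)$. Deviating from $\hat\sigma^+$ by $\phi_i$ amounts to using $(s,a_i)\mapsto\phi_i(s,\psi_i(s,a_i))$ against $(\hat\sigma,\hat\nu_{-i})$. This random deviation lies in $\Phi_i$ and is independent of $\psi_{-i}$, so it gains at most $\gamma$. Thus $\regret(\hat\sigma^+)\le\gamma$. Also $\regret(\sigma_E)\ge0$, because $\id\in\Phi_i$.
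\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}\label{pf:single}
\begin{proof}
(a) Against a mediator $\sigma$, a transcript $x=(\phi^t,\xi^t)_{t\le n}$ has probability $\mathbf P_\sigma(x)=W(x)\prod_tp_\sigma(\xi^t)$. The factor $W$ collects the dynamics and the agents' choices and does not depend on $\sigma$. If BC returns $\sigma$ on $x$, then $\mathbf P_{\sigma_E}(x)\le\mathbf P_\sigma(x)$. Let $F_\sigma$ be the set of transcripts with $\regret(\sigma;\phi^{1:n})>\eta$. Then
\[
\mathbf P_{\sigma_E}(x\in F_{\hat\sigma})=\sum_{\sigma\in\Sigma}\mathbf P_{\sigma_E}(\hat\sigma=\sigma,\ x\in F_\sigma)\le\sum_{\sigma\in\Sigma}\mathbf P_\sigma(F_\sigma)\le p|\Sigma| .
\]
Replacing every $\phi^t$ by the obedient profile turns $\regret(\hat\sigma;\phi^{1:n})$ into $\regret(\hat\sigma)$. It changes $\zeta n$ summands by at most $4H$ each, which gives the second claim.

(b) Instances are indexed by $\theta\in[N]$, with complete deviation classes and $\cA_2=[N]$. At the initial state agent 1 can stay and move to a sink, enter a door $x$, or probe a state $y_e$ for any two-element set $e\subset[N]$. At $x$ we have $r_1=-r_2=\mathbf 1(b_2\ne\theta)-\frac14$. All other rewards are zero. Let $\Sigma=\{\sigma_1,\dots,\sigma_N\}$. The mediator $\sigma_j$ tells agent 1 to stay. It tells agent 2 to play $j$ at $x$, and at $y_e$ to play $1$ if $j\in e$ and $2$ otherwise. Its other recommendations do not depend on $j$. The expert of instance $\theta$ is $\sigma_\theta$, which has zero regret.

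In instance $\theta$ the agents act as follows. In the first episode agent 1 draws $k$ uniformly from $[N]\setminus\{\theta\}$ and probes $e=\{\theta,k\}$, while agent 2 obeys. If agent 2 plays $1$ there, both obey from then on. Otherwise, from then on agent 1 stays and agent 2 plays $\theta$ at $x$, which is an equilibrium under every mediator. Against $\sigma_j$, no deviation is profitable after the first episode unless $k=j$. The first episode contributes at most $1$ to the total regret. The group is therefore $(1/n,1/(N-1))$-reliable, and $\zeta=1/n$ against the expert.

Against the expert, the log is a function of $e$ alone. If $\theta$ is uniform, then given the log it is uniform on $e$. For any output and $j\in e$, let $q_j$ be the probability that agent 2 is told to play something other than $j$ when agent 1 enters. The two values $q_j$ sum to at least $1$, so $q_\theta\ge1/2$ with probability at least $1/2$. The argument for \eqref{eq:lb}, with $\Delta=1$, then gives regret at least $1/8$. Some $\theta$ attains this probability.
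\end{proof}

\end{document}
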